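# Collaborative Bandits with Restricted Menus against a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ users who share a bulletin board while playing a nonstochastic $m$-armed bandit problem. Users act in arbitrary order, any number of them may be dishonest, and the active user can choose only from a menu of arms. Awerbuch and Kleinberg left open how well honest users can collaborate under such restrictions. We show that the answer is governed by the number $s$ of distinct menus that a user meets. Against the best ranking of the arms, the minimax regret over $T$ rounds is
$$\min\Big\{T,\ \sqrt{T\big(m\min\{m,ns\}+n\min\{s,m\}\big)}\Big\}$$
up to a factor $(mT)^{o(1)}$. This factor is polylogarithmic when $s\le m^{1-\eta}$ for a fixed $\eta>0$. Our main protocol applies to any finite policy class $\Pi$ and has regret $\tilde O(\sqrt{(m\ln|\Pi|+ns)T})$.

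## 1 Introduction

Users of a marketplace or a peer-to-peer network face far more resources than they can try, so they rely on each other's reports. Some reports come from users with different tastes, and some are fabricated. Awerbuch and Kleinberg [2] modeled this as a bandit problem with Byzantine users. They showed that honest users can learn in polylogarithmic time when everyone acts in every round and can select every resource.

Among the extensions they left open is the case where a user can select only a subset of the resources, which we call a *menu*. A menu may be a permanent limitation of the user, or it may change over time. Menus obstruct their method of delegating the decision to a trusted user, since the arm that user picks may be unavailable.

Two approaches can be assembled from known tools. Each user may learn alone, and then pays for exploring all $m$ arms. Alternatively, users may pool their data through the reduction of Christiano [5], which gives regret $O(\sqrt{m(\ln|\Pi|+n)T})$ for a policy class $\Pi$. Both bounds contain $\sqrt{mnT}$, so both are vacuous until the average user has played about $m$ rounds. Christiano listed contextual bandit feedback as an open question and expected this term to be necessary.

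We determine when that term can be avoided. Our contributions are the following.

- **(a)** For any finite $\Pi$, we give a protocol with regret $\tilde O(\sqrt{(m\ln|\Pi|+ns)T})$ when each user meets at most $s$ contexts. The cost of distrust, $\sqrt{nsT}$, has no polynomial dependence on $m$.
- **(b)** As the main tool, we show that untrusted votes can be turned online into personalized lists whose weights never decrease and which serve every policy in $\Pi$.
- **(c)** For rankings, we prove that the term $\sqrt{nT\min\{s,m\}}$ is essentially necessary. The proof constructs $m^{1-o(1)}$ overlapping menus whose top-ranked arms are hard to guess.
- **(d)** We deduce the minimax regret with restricted menus for all $m,n,s,T$, up to the factor stated in the abstract.

Section 2 gives the model and Section 3 the baselines. Section 4 states the results, which are proved in Appendices B and C. Our bounds concern regret only, and the protocols are not computationally efficient.

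### 1.1 Related Work

The closest works are [2] and [5]. Awerbuch and Kleinberg assume synchronous users, unrestricted choice, and coalitions whose members have equal expected costs. Their adversary may observe past pulls. Christiano allows arbitrary arrival orders and preferences, but requires full feedback, and obtains regret $O(\sqrt{(\ln|\Pi|+n)T})$. We follow his arrival model and benchmark, with bandit feedback.

For one user, Kleinberg, Niculescu-Mizil and Sharma [9] introduced the ranking benchmark and showed that its adversarial bandit regret is $\tilde\Theta(m\sqrt T)$. Theorem 3(a) uses their nested menus.

Kwon, Efroni, Caramanis and Mannor [10] study stochastic problems with $S$ contexts, $A$ actions and a dishonest minority. They show that the number of interactions needed per user scales with $\min\{S,A\}$. Their argument that liars can mask rare informative pulls also underlies our Theorem 4. Written with disjoint menus, their instances need $SA$ arms and so reach only $s\le\sqrt m$. We pass this barrier with a convexity device similar to Behrend's [3].

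Several other ingredients have precedents. Shin, Lee and Ok [12] combine a budget per owner with subsampling of a list that may be padded with copies, and our protocol uses both devices. Reweighting violators is due to Clarkson [6]. Stacking learners that each improve on the previous ones appears in Streeter and Golovin [14]. Bounding a Bayesian game by information gain and then applying the minimax theorem follows [11, 4].

## 2 System model

There are $n$ users, $m\ge2$ arms and a finite set of contexts. A context $x$ determines a nonempty menu $S(x)\subseteq[m]$. A policy $\pi$ assigns an arm $\pi(x)\in S(x)$ to each context, and $\Pi$ is a finite class of policies.

In the *ranking problem*, the contexts are the nonempty subsets of $[m]$ and $\Pi$ consists of the $m!$ rankings. A ranking selects its highest arm in the menu.

### 2.1 Users and adversary

An adversary fixes an unknown set $H\subseteq[n]$ of honest users and controls the others. In round $t=1,\dots,T$, it chooses a user $u_t$, a context $x_t$ and rewards $r_t\in[0,1]^m$. The identity $u_t$ is public, and only $u_t$ may post messages on the board in that round.

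An honest $u_t$ sees $x_t$ and the board, pulls an arm $A_t\in S(x_t)$, and observes $r_t(A_t)$. Its coins and pulls are private unless it posts them. A dishonest $u_t$ posts anything.

The adversary knows the protocol, and all its choices may depend on the board. Each honest user meets at most $s$ distinct contexts, so $s=1$ describes permanent menus and $s=T$ describes arbitrary ones. The protocol knows $n,m,s,T$ and $\Pi$.

### 2.2 Honest users' objective

**Definition 1 (Regret).** The regret of a protocol is the supremum, over adversaries and $\pi\in\Pi$, of
$$\mathbb E\sum_{t:\,u_t\in H}\big(r_t(\pi(x_t))-r_t(A_t)\big).$$

Users outside $H$ may also follow the protocol. A regret bound therefore holds for every subset of the users who follow it, each subset being compared with its own best policy.

Throughout, $\Lambda=\lceil40\ln(2mT)\rceil$, and $c,C>0$ denote absolute constants.

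## 3 Preliminary

### 3.1 Two baselines

The two approaches from the introduction follow from [1, 5, 7].

**Proposition 1.** *There are protocols with regret at most (a) $\sqrt{2mnsT\ln m}$ and (b) $\sqrt{2mT(\ln|\Pi|+n\ln2)}$.*

The second protocol pays a constant amount of information per user to learn whom to trust. Importance weighting multiplies this cost by $m$. To avoid that factor, our users test candidate arms privately and report only their conclusions.

### 3.2 Privacy of pulls

Some limit on the adversary's view is necessary.

**Proposition 2.** *Consider the ranking problem with $s=1$, $T=n\tau_0$ and $\tau_0+1\le m/8$. If rewards may depend on earlier pulls, every protocol has regret at least $T/8$.*

## 4 Main result

We first describe how the board is turned into lists, then how a user plays from a list, and finally the lower bounds.

### 4.1 Monotone lists

Set
$$d=ns+m\ln|\Pi|,\qquad \tau=\lceil T/d\rceil,\qquad N=\lfloor ns+T/\tau\rfloor\le2d.$$
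For each context, a user divides its rounds with that context into consecutive *jobs* of $\tau$ rounds, the last possibly shorter. It opens a job by posting the context before the job's first pull. A job may cast at most $\Lambda$ *votes*, each for an arm in its menu.

A user who has been active in $t'$ rounds may have opened at most $s+t'/\tau$ jobs. Messages violating these quotas are ignored. Honest users respect the quotas, and at most $N$ jobs are opened in total.

A *transcript* is a sequence of at most $N$ openings, interleaved with at most $\Lambda$ votes per opened job. A *list rule* assigns a weight $w_z(i,a)$ to each transcript $z$, job $i$ opened in $z$, and arm $a$ in its menu. We require
$$w_z(i,a)\ge\frac1{m\Lambda^2},\qquad \sum_a w_z(i,a)\le1,\qquad w_z(i,a)\le w_{z'}(i,a)\ \text{ if $z'$ extends $z$}.\tag{1}$$

The *price* of a vote by job $i$ for arm $a$ is $1/w_z(i,a)$, where $z$ is the transcript just before the vote. The vote *agrees* with $\pi$ if $\pi$ selects $a$ in that job's context.

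**Theorem 1.** *There is a list rule such that, for every transcript and every $\pi\in\Pi$, the votes agreeing with $\pi$ have total price at most $\Lambda^2(3N\Lambda+m\ln|\Pi|)$.*

Monotonicity is the essential requirement. Jobs overlap in time, so a list can change while its user is still testing arms. Under (1), an arm admitted for testing never has to be removed, and its weight doubles only $O(\Lambda)$ times.

### 4.2 Layered testing

All users use the rule of Theorem 1. Let $Q=\lceil\sqrt\tau\rceil$. If $\tau<16Q\Lambda^4$, users play arbitrarily, since Theorem 2 is then trivial. Otherwise define
$$\rho_\ell=\tau\Big(1-\frac1{2\Lambda^2}\Big)^{\ell},\qquad D_\ell=\frac{\rho_{\ell-1}}{\Lambda^2},\qquad f_\ell=\frac{4Q}{D_\ell},\qquad k_\ell=\frac{QD_\ell}{48\tau}.$$
Let $L\ge1$ be the largest index with $\rho_L\ge8Q\Lambda^4$. For $1\le\ell\le L$,
$$L\le\Lambda^3,\quad \rho_L\le16Q\Lambda^4,\quad 8Q\Lambda^2\le D_\ell\le\tau,\quad \rho_\ell=\rho_{\ell-1}-\tfrac12D_\ell=(\Lambda^2-\tfrac12)D_\ell.\tag{2}$$
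Summing a geometric series gives $\sum_{\ell=1}^Lf_\ell\le8Q\Lambda^4/\rho_L\le1$. Put $f_0=1-\sum_{\ell=1}^Lf_\ell$.

A job runs a sequence of *sessions*, each with fresh private randomness. A session ends when it votes or when the job ends. After $\Lambda$ votes, the job plays arbitrarily.

Within a session, layer $\ell$ keeps a pool $P_\ell$ of arms and a counter $Y_\ell(b)\ge1$ for each $b\in P_\ell$. Write $W_\ell=\sum_{b\in P_\ell}Y_\ell(b)$, and let $\mathbf e_b$ be the point mass at $b$.

> **Algorithm 1: One session**
>
> Draw independent uniform $U_{\ell,b}\in[0,1]$ for all layers and arms. With probability $1/2$ choose a uniformly random layer as the *speaker*; otherwise there is no speaker. All layers start open, with empty pools. In each round of the job, let $w$ be its current list and do the following.
>
> 1. Add to $P_\ell$, with counter $1$, every new arm $b$ with $U_{\ell,b}\le k_\ell w(b)$. Permanently mark layer $\ell$ *closed* if $W_\ell\ge Q$.
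> 2. Let $p^0$ be uniform on the menu. If layer $\ell$ is closed, let $p^\ell=p^{\ell-1}$. If it is open, let $p^\ell=p^{\ell-1}+\frac1Q\sum_{b\in P_\ell}Y_\ell(b)(\mathbf e_b-p^{\ell-1})$.
> 3. *Phase 1: layer selection.* Select layer $\ell$ with probability $f_\ell$. With the remaining probability $f_0$, pull from $p^L$ and finish the round.
> 4. *Phase 2: test selection.* If $W_\ell<2Q$, choose at most one of the following tests, where $b$ ranges over $P_\ell$.
>    - With probability $\frac{Y_\ell(b)+1}{4Q}$, pull $b$. Increase $Y_\ell(b)$ by one with probability equal to the reward.
>    - With probability $\frac{Y_\ell(b)-1}{4Q}$, pull from $p^{\ell-1}$. Decrease $Y_\ell(b)$ by one with probability equal to the reward.
>
>    If no test is made, pull from $p^{\ell-1}$.
> 5. If $\ell$ is the speaker and $Y_\ell(b)$ has reached $Q$, vote for $b$ and end the session.

The test probabilities sum to $W_\ell/(2Q)<1$. Closed layers continue to admit and test arms.

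A layer that closes has gained at least $D_\ell/2$ over the previous layer. If it stays open although some unsampled arm has a large advantage, that arm would have been the first to reach $Q$ had it been sampled. The remaining regret can therefore be charged to the expected price of votes.

**Theorem 2.** *For every finite class $\Pi$, the protocol has regret at most $C\Lambda^6\sqrt{(m\ln|\Pi|+ns)T}$.*

For example, take permanent menus and $n\ge m^2$ users. Regret $\varepsilon T$ against the best ranking is then reached after $\tilde O(\varepsilon^{-2})$ rounds per user on average. The bounds of Proposition 1 need order $m\varepsilon^{-2}$.

### 4.3 Lower bounds

The first two bounds hold even when every user follows the protocol.

**Theorem 3.** *In the ranking problem, every protocol has regret at least (a) $c\min\{T,\sqrt{mT\min\{m,ns\}}\}$ and (b) $c\min\{T,\sqrt{nT}\}$.*

The next bound uses dishonest users, who make the board almost independent of the best ranking.

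**Theorem 4.** *In the ranking problem, for every integer $\kappa\ge1$, every protocol has regret at least*
$$c\,\Lambda^{-3\kappa}\min\Big\{T,\sqrt{nT\min\{s,m^{\kappa/(\kappa+2)}\}}\Big\}.$$

**Corollary 1.** *The minimax regret of the ranking problem is*
$$\min\Big\{T,\sqrt{T\big(m\min\{m,ns\}+n\min\{s,m\}\big)}\Big\}$$
*up to a factor $\Lambda^{O(1)}\exp\big(O(\sqrt{\ln m\ln\Lambda})\big)=(mT)^{o(1)}$. If $s\le m^{1-\eta}$ with $\eta\in(0,1]$, the factor is $\Lambda^{O(1/\eta)}$.*

Thus the term $\sqrt{mnT}$ anticipated in [5] is essentially necessary when users meet $m$ or more menus. With fewer menus, it can be replaced by $\sqrt{snT}$.

## 5 Conclusion

We determined the minimax regret of collaborative bandits with restricted menus, up to subpolynomial factors. It is the sum of the cost of learning from trusted pooled data and a cost of distrust. Per user, the second cost is that of a bandit problem with $\min\{s,m\}$ arms. Permanent restrictions therefore leave collaboration effective against a dishonest majority, while frequently changing menus force each user to pay for the whole arm set.

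# Appendices

## A Open problems and future directions

**Computation.** The list rule solves a very large finite convex program. Efficient ranking regret with arbitrary menus is at least as hard as agnostically learning disjunctions [8]. It would be useful to find policy classes with efficient list rules.

**The remaining factor.** We do not know whether the subpolynomial factor in Corollary 1 can be made polylogarithmic for $s\ge m^{1-o(1)}$.

## B Preliminaries to the Analysis

### B.1 Standard tools

Besides Doob's and Ville's maximal inequalities, we use three facts.

**Minimax theorem [13].** On a product of compact convex sets, a continuous function that is convex in its first argument and linear in its second satisfies $\min\max=\max\min$.

**Change of measure.** For distributions $\mu',\mu$ and an event $E$, the variational formula for relative entropy gives
$$\mu'(E)\le \mathrm{KL}(\mu'\|\mu)+\ln\mathbb E_\mu e^{\mathbf 1_E}\le \mathrm{KL}(\mu'\|\mu)+2\mu(E).\tag{3}$$

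**Hard reward tables [1, Theorem 5.1].** For $K\ge2$ arms and $T'$ rounds, there is a distribution of reward tables on which every bandit algorithm has expected regret at least $\frac1{20}\min\{T',\sqrt{KT'}\}$ against the best arm in hindsight.

### B.2 A session with fixed inputs

Fix at most $\tau$ rounds of deterministic rewards $r_t$, deterministic lists $w_t$ satisfying (1), and an arm $a$ in the menu. The speaker affects only when the session votes and stops. We analyze the *silent run*, in which step 5 is omitted. The session is a prefix of this run.

A subscript $t$ denotes the state after step 1 of round $t$. Let $v^\ell_t=\langle p^\ell_t,r_t\rangle$. Tests change at most one counter per round. Given the past, if $W_{\ell,t}<2Q$, a counter $Y=Y_{\ell,t}(b)$ moves
$$\text{up with probability }\frac{(Y+1)r_t(b)}{D_\ell},\qquad\text{down with probability }\frac{(Y-1)v^{\ell-1}_t}{D_\ell}.\tag{4}$$
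The conditional mean of the reward in round $t$ is
$$f_0v^L_t+\sum_{\ell=1}^L\big(f_\ell v_t^{\ell-1}+g_{\ell,t}\big),\tag{5}$$
where
$$g_{\ell,t}=\frac{\mathbf 1[W_{\ell,t}<2Q]}{D_\ell}\sum_{b\in P_{\ell,t}}(Y_{\ell,t}(b)+1)\big(r_t(b)-v_t^{\ell-1}\big).$$

**Lemma 1.** *With probability at least $1-3Le^{-\Lambda}$, the following hold for all $\ell$ and $t$.*

1. *$\sum_{t'\le t}g_{\ell,t'}\ge-Q/2$.*
2. *The sum $\sum_{t'\le t}(v^\ell_{t'}-v^{\ell-1}_{t'})$ is at least $-D_\ell/2$ if layer $\ell$ is open in round $t$, and at least $D_\ell/2$ if it is closed.*

*Proof.* Fix $\ell$, write $D=D_\ell$, and let $K$ be the final pool size. By (1), $K$ is a sum of independent indicators with total mean at most $k_\ell$. Thus $\mathbb Ee^K\le e^{2k_\ell}$, and $K\le2k_\ell+\Lambda$ except with probability $e^{-\Lambda}$. Since $1\le\tau/D\le Q/(8\Lambda^2)$, this implies
$$K+\frac{2K\tau}D\le\frac{3K\tau}D\le\frac Q8+\frac{3Q}{8\Lambda}\le\frac Q4.\tag{6}$$

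Let $X_t\in\{-1,0,1\}$ be the change in $W_\ell$ caused by the test in round $t$, and let $\bar X_t$ be its conditional mean. For $|\theta|\le1$, the conditional mean of $e^{\theta X_t}$ is at most $\exp(\theta\bar X_t+\theta^2f_\ell)$. Take $\theta=\pm8\Lambda/Q$. Then $|\theta|\le1$ because $Q\ge16\Lambda^4$, and $\theta^2f_\ell\tau\le32$. By Ville's inequality,
$$\Big|\sum_{t'\le t}(X_{t'}-\bar X_{t'})\Big|\le\frac Q4\quad\text{for all }t,\tag{7}$$
except with probability $2e^{32-2\Lambda}\le2e^{-\Lambda}$.

Assume (6) and (7). By (4), we have $g_{\ell,t}\ge\bar X_t-2K/D$. While the layer is open, we also have
$$\frac QD\big(v_t^\ell-v_t^{\ell-1}\big)\ge\bar X_t-\frac{2K}D.$$
No counter falls below its initial value, so all partial sums of $X_t$ are nonnegative. Summing proves the first claim and the open case of the second.

If the layer closes in round $t_0$, then $\sum_{t<t_0}X_t\ge Q-K$. Hence
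$$\frac QD\sum_{t<t_0}\big(v_t^\ell-v_t^{\ell-1}\big)\ge Q-K-\frac Q4-\frac{2K\tau}D\ge\frac Q2,$$
and later terms vanish. A union bound over layers completes the proof. ∎

Call a pair of rounds $t_1<t_2$ *$\ell$-favorable* if
$$\sum_{t=t_1}^{t_2-1}\big(r_t(a)-v_t^{\ell-1}\big)\ge\Lambda D_\ell.$$
Let $F_\ell$ be the event that some $\ell$-favorable pair satisfies $a\in P_{\ell,t_1}$, $W_{\ell,t}<2Q$ for all $t_1\le t<t_2$, and $Y_{\ell,t_2}(a)<Q$.

**Lemma 2.** $\mathbb P(F_\ell)\le\delta:=\tau^2Qe^{-\Lambda}$.

*Proof.* Write $Y_t=Y_{\ell,t}(a)$. While $a$ is in the pool and $W_{\ell,t}<2Q$, (4) gives
$$\mathbb E\Big[\frac1{Y_{t+1}}\,\Big|\,\text{past}\Big]=\frac1{Y_t}\Big(1-\frac{r_t(a)}{D_\ell}+\frac{v_t^{\ell-1}\mathbf 1[Y_t>1]}{D_\ell}\Big)\le\frac{e^{-(r_t(a)-v_t^{\ell-1})/D_\ell}}{Y_t}.$$
Fix $t_1$ and condition on a past with $a\in P_{\ell,t_1}$. The process
$$Y_t^{-1}\exp\Big(\sum_{t'=t_1}^{t-1}\frac{r_{t'}(a)-v_{t'}^{\ell-1}}{D_\ell}\Big),$$
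stopped once $W_{\ell,t}\ge2Q$, is a supermartingale starting at most at $1$. If $(t_1,t_2)$ witnesses $F_\ell$, its value at $t_2$ exceeds $e^\Lambda/Q$. Apply Markov's inequality and a union bound over pairs. ∎

*Stage* $j\ge0$ is the interval of rounds with $2^{-j-1}<w_t(a)\le2^{-j}$. Only stages $j<J:=\lfloor\log_2(m\Lambda^2)\rfloor+1$ occur, and $J\le\Lambda-1$.

Let $B_{\ell,j}$ be the event that stage $j$ contains an $\ell$-favorable pair with layer $\ell$ still open in round $t_2$. Put
$$\Xi=\sum_{\ell,j}D_\ell\mathbf 1[B_{\ell,j}].$$
Let $\Gamma$ be the price of the session's vote if it votes for $a$, and $0$ otherwise.

**Lemma 3.** $\mathbb E\,\Xi\le384\Lambda^3Q\,\mathbb E\Gamma+\Lambda^5Q$.

*Proof.* Fix $\ell$. Consider a *shadow run* of layers $1,\dots,\ell$ in which $a$ is never admitted to layer $\ell$. Let $\Sigma$ denote the state of the lower layers together with the counters of arms other than $a$ in layer $\ell$.

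While $W_\ell<2Q$, the transition probabilities (4) for $\Sigma$ involve neither $a$'s counter in layer $\ell$ nor any higher layer. Couple the two counter processes using the same admission variables and one common uniform variable per round. Assign an initial segment of $[0,1]$ to the possible changes of $\Sigma$, in a fixed order. The runs then have the same $\Sigma$ up to and including the first round with $W_\ell\ge2Q$. The shadow run is independent of $U_{\ell,a}$.

Let $B^\circ_{\ell,j}$ be the event $B_{\ell,j}$ for the shadow run. The coupling gives $B_{\ell,j}\subseteq B^\circ_{\ell,j}$. Let $V_{\ell,j}$ be the event that, in the silent run, $a$'s counter is the first in layer $\ell$ to reach $Q$, and does so in a round with $w_t(a)\le2^{-j}$. We claim that
$$B^\circ_{\ell,j}\cap\{U_{\ell,a}\le k_\ell2^{-j-1}\}\subseteq V_{\ell,j}\cup F_\ell.\tag{8}$$

On the left-hand event, take a witnessing pair $(t_1,t_2)$. Arm $a$ is admitted by round $t_1$, and the shadow total stays below $Q$ through round $t_2$. As long as $a$'s counter is also below $Q$, we have $W_\ell<2Q$ and the coupling persists. If this lasts through round $t_2$, then $F_\ell$ occurs. Otherwise $a$'s counter is the first to reach $Q$, by a test made before round $t_2$, and monotonicity of $w_t$ gives $V_{\ell,j}$. This proves (8).

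If $k_\ell2^{-j-1}\le1$, independence and (8) give
$$k_\ell2^{-j-1}\,\mathbb P(B_{\ell,j})\le\mathbb P(V_{\ell,j})+\delta.$$
Otherwise $a$ is certainly in the pool during stage $j$, and $B_{\ell,j}\subseteq F_\ell$. Since $D_\ell/k_\ell=48\tau/Q\le48Q$, in both cases
$$D_\ell\,\mathbb P(B_{\ell,j})\le48Q\,2^{j+1}\mathbb P(V_{\ell,j})+48\tau2^{j+1}\delta.$$

For $0<w\le1$ we have $\sum_{j\ge0:\,w\le2^{-j}}2^{j+1}\le4/w$. Each layer is the speaker with probability $1/(2L)$, independently of the silent run. Therefore
$$\sum_{\ell,j}2^{j+1}\mathbb P(V_{\ell,j})\le8L\,\mathbb E\Gamma.$$
The error terms sum to at most $48L\tau2^{J+1}\delta\le192\Lambda^5Qm\tau^3e^{-\Lambda}\le\Lambda^5Q$. ∎

**Lemma 4.** *In the silent run,*
$$\mathbb E\max_{t\ge0}\sum_{t'\le t}\big(r_{t'}(a)-r_{t'}(A_{t'})\big)\le C\Lambda^5Q+C\Lambda^3Q\,\mathbb E\Gamma.$$

*Proof.* Work on the event of Lemma 1. Let $R^\ell(t)=\sum_{t'\le t}(r_{t'}(a)-v^\ell_{t'})$, and let $\Xi_\ell$ be the part of $\Xi$ from layers at most $\ell$. We show by induction that
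$$R^\ell(t)\le\rho_\ell+\Xi_\ell\quad\text{for all }t.\tag{9}$$
This is immediate for $\ell=0$. For the inductive step, use (2) and Lemma 1 in three cases.

- If layer $\ell$ is closed in round $t$, then $R^\ell(t)\le R^{\ell-1}(t)-D_\ell/2\le\rho_\ell+\Xi_{\ell-1}$.
- If it is open and some $B_{\ell,j}$ occurs, then $R^\ell(t)\le R^{\ell-1}(t)+D_\ell/2\le\rho_\ell+D_\ell+\Xi_{\ell-1}$.
- If it is open and no $B_{\ell,j}$ occurs, each stage contributes at most $\Lambda D_\ell+1$ to $R^{\ell-1}(t)$. Hence $R^\ell(t)\le(\Lambda-1)(\Lambda+1)D_\ell+D_\ell/2=\rho_\ell$.

By (5), (9) and the first claim of Lemma 1, the conditional mean regrets over any prefix sum to at most
$$\rho_L+\sum_{\ell=1}^Lf_\ell\rho_{\ell-1}+\frac{LQ}2+\Xi\le16Q\Lambda^4+4LQ\Lambda^2+\frac{LQ}2+\Xi.$$
The realized regret differs from this sum by a martingale whose expected maximum absolute value is at most $\sqrt\tau\le Q$, by Doob's $L^2$ inequality. Failure of Lemma 1 contributes at most $3L\tau e^{-\Lambda}\le3L$. Lemma 3 completes the proof. ∎

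## C Proof of Main Results

### C.1 Proofs of Propositions 1 and 2

**Proposition 1.** For (b), keep a weight for each pair $(\pi,G)\in\Pi\times2^{[n]}$, initially uniform with total $1$. A pair is *awake* if $u_t\in G$. Let $p_t(a)$ be the fraction of awake weight recommending $a$.

The user draws $A_t\sim p_t$ and posts $x_t$, $A_t$ and a bit $b_t$ of mean $1-r_t(A_t)$. Malformed posts, including those with $p_t(A_t)=0$, are ignored. Put $\hat y_t(a)=b_t\mathbf 1[A_t=a]/p_t(A_t)$. Multiply each awake weight by $e^{-\lambda\hat y_t(\pi(x_t))}$, and rescale the awake weights to preserve their total.

The weight of $(\pi,H)$ changes only in honest rounds. In such a round its logarithm increases by at least
$$\lambda\big(\langle p_t,\hat y_t\rangle-\hat y_t(\pi(x_t))\big)-\frac{\lambda^2}2\langle p_t,\hat y_t^2\rangle.$$
This weight never exceeds $1$. Taking expectations bounds the regret by $(\ln|\Pi|+n\ln2)/\lambda+\lambda mT/2$, and optimizing $\lambda$ gives (b).

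For (a), run the same update privately on the arms of each user–context pair. The bound becomes $ns\ln m/\lambda+\lambda mT/2$. ∎

**Proposition 2.** Give each user $\tau_0$ rounds with menu $[m]$, and let all users follow the protocol. Draw independent fair bits $\theta_{u,b}$. Arm $b$ has reward $\theta_{u,b}$ for user $u$ up to and including $u$'s first pull of it, and reward $0$ afterwards.

Choose $a$ uniformly and independently, rank it first, and let $H=\{u:\theta_{u,a}=1\}$. In every round of $u$,
$$\mathbb E[\theta_{u,a}r_t(a)]\ge\frac12-\frac{\tau_0}m,\qquad \mathbb E[\theta_{u,a}r_t(A_t)]\le\frac14+\frac1m.$$
The second inequality holds because the received reward is either zero or a fresh fair bit, and $\mathbb P(A_t=a)=1/m$. The average regret is at least $T/8$, so some realization of $(\theta,a)$ attains this. ∎

### C.2 Proof of Theorem 1

There are finitely many transcripts, and the list rules form a compact convex set. For a fixed transcript $z$ and policy $\pi$, the total price of agreeing votes is continuous and convex in the rule. By the minimax theorem, it suffices to bound its expectation under an arbitrary known joint distribution of $(z,\pi)$.

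Pad transcripts with blanks to a common length. Let $\mu_g$ be the posterior of $\pi$ after $g$ messages. For a job $i$ with context $x$, opened at message $g_i$, define for $g\ge g_i$
$$y_g(i,a)=\frac1m+\mu_g\{\pi:\pi(x)=a\},\qquad \bar y_g(i,a)=\max_{g_i\le g'\le g}y_{g'}(i,a).$$

**Size of the lists.** Fix $i$ and let $V_g=\sum_a\bar y_g(i,a)$, with final value $V_\infty$. It starts at most at $2$, and its increments lie in $[0,1]$. Each $y_g(i,a)$ is a martingale in $[1/m,2]$, and their sum over $a$ is at most $2$. For a stopping time $\sigma\ge g_i$, Ville's inequality gives
$$\mathbb E[V_\infty-V_\sigma\mid z_{\le\sigma}]\le\sum_a\int_{\bar y_\sigma(i,a)}^2\frac{y_\sigma(i,a)}v\,dv\le2\ln(2m).$$
So from any such time, $V$ gains a further $6\ln(2m)$ with conditional probability at most $1/3$. Iterate this $\Lambda$ times, allowing an overshoot of $1$ each time. Since $2+\Lambda(6\ln(2m)+1)\le\Lambda^2$, we obtain
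$$\mathbb P(V_\infty>\Lambda^2)\le3^{-\Lambda}.$$

Set $w=\bar y/\Lambda^2$, but freeze a job's weights at their previous values if their sum would exceed $1$. Also freeze all weights once the transcript has probability zero. Jobs opened on such a transcript receive constant weights $1/(m\Lambda^2)$. This defines a list rule.

**Price of the votes.** Suppose message $g$ is a vote by job $i$, with context $x$, for arm $a$. Let $E=\{\pi:\pi(x)=a\}$. Given the first $g$ messages, the vote agrees with $\pi$ with probability $\mu_g(E)$. If the job is not frozen, (3) bounds its expected contribution by
$$\frac{\Lambda^2\mu_g(E)}{1/m+\mu_{g-1}(E)}\le\Lambda^2\big(2+m\,\mathrm{KL}(\mu_g\|\mu_{g-1})\big).$$
There are at most $N\Lambda$ votes, and the chain rule gives
$$\sum_g\mathbb E\,\mathrm{KL}(\mu_g\|\mu_{g-1})=I(\pi;z)\le\ln|\Pi|.$$
Frozen jobs contribute at most $N3^{-\Lambda}\cdot\Lambda\cdot m\Lambda^2\le N\Lambda^3$ in expectation. Adding these bounds proves the theorem. ∎

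### C.3 Proof of Theorem 2

If $\tau<16Q\Lambda^4$, then $\sqrt\tau\le32\Lambda^4$. In that case $T\le\sqrt{\tau dT}\le32\Lambda^4\sqrt{dT}$, and the claim is trivial.

Otherwise, assign independent randomness in advance to every potential honest session, indexed by its user, job number and session number. Fix one session and condition on all other randomness, including the adversary's. Whether the session starts, when it starts and its context $x$ are now determined.

Consider the execution in which this session has no speaker. It posts nothing, so its pulls and coins affect neither the adversary nor any other job, including other jobs of the same user. Its rounds, rewards and lists are therefore deterministic under the conditioning.

The actual execution agrees with this one until the session votes. Its regret against $a=\pi(x)$ is thus the regret over a prefix of the silent run with these fixed inputs. Lemma 4 bounds its conditional expectation by $C\Lambda^5Q+C\Lambda^3Q\,\mathbb E\Gamma$, where $\Gamma$ is the price of its actual vote if that vote agrees with $\pi$, and $0$ otherwise.

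Given that a job opens, its $j$th session starts with probability at most $2^{1-j}$, since all earlier sessions must have had a speaker. The expected number of sessions is therefore at most $2N$. Jobs that exhaust their votes contribute at most $N\tau2^{-\Lambda}\le N$ additional expected regret.

Theorem 1 bounds the sum of the prices $\Gamma$ in every execution. The total regret is at most
$$2N\cdot C\Lambda^5Q+C\Lambda^5Q\,(3N\Lambda+m\ln|\Pi|)+N=O(\Lambda^6Qd).$$
Finally, $\tau\ge2$ implies $\tau\le2T/d$, so $Q\le2\sqrt{2T/d}$. ∎

### C.4 Proof of Theorem 3

In all lower bounds, we choose the adversary and ranking at random. Some realization then attains at least the average regret. Leftover rounds repeat the last user and menu with zero rewards.

**(a)** Use $K=\min\{\lfloor m/2\rfloor,ns,T\}$ blocks of $\lfloor T/K\rfloor$ rounds. Assign at most $s$ blocks to each user, and let all users be honest. The first menu is $[m]$. In each block, draw a fresh hard reward table on the current menu, and remove its best arm to obtain the next menu.

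Every menu has at least $\max\{2,m/2\}$ arms. The ranking by order of removal selects the best arm in each block. Its expected advantage is at least $\frac1{40}\min\{T,\sqrt{mKT}\}$.

**(b)** Give each of $n'=\min\{n,T\}$ users a block of $\lfloor T/n'\rfloor$ rounds, with menu $\{1,2\}$ and an independent hard table. Let all users follow the protocol. Their expected regrets against their own best arms sum to at least $c\min\{T,\sqrt{nT}\}$.

Divide the users according to their best arm. One of the two groups carries half of this sum in expectation. Take that group as $H$ and rank its arm first. ∎

### C.5 Proof of Theorem 4

We first construct the menus. The arm that a ranking selects from a menu is called its *winner*.

**Lemma 5.** *Let $q=2^h$ satisfy $\kappa q^{\kappa+2}\Lambda^{\kappa+1}\le m$, and put $\beta=e\Lambda^{2\kappa}$. There are $q^\kappa$ menus $S_x$ and a random ranking $\pi$ such that, for all fixed probability vectors $p_x$ on $S_x$,*
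$$\mathbb P\Big(\sum_xp_x(\pi(S_x))\ge\beta\Big)\le e^{-\Lambda}.$$

*Proof.* Note that $h+1\le\Lambda$, and let $q'=(h+1)q$.

**A random increasing map.** For $0\le l\le h$, partition $\{0,\dots,q-1\}$ into dyadic blocks of length $2^l$. Give block $i$ an independent variable $\xi_{l,i}$, uniform on $\{0,\dots,2^l-1\}$. Define
$$\varphi(v)=\sum_{l=0}^h\big(2^l\lfloor v/2^l\rfloor+\xi_{l,\lfloor v/2^l\rfloor}\big)\in\{0,\dots,q'-1\}.$$
Each summand is nondecreasing and the first equals $v$, so $\varphi$ is increasing. Let
$$P^*(v_1,\dots,v_k)=\max_{y_1,\dots,y_k}\mathbb P\big(\varphi(v_j)=y_j\text{ for all }j\big),$$
and let $Z_k$ be the sum of $P^*$ over all $k$-tuples. The variable $\xi_{h,0}$ shows that $Z_1\le1$.

Fix $v_1,\dots,v_{k-1}$. If $v_k$ differs from all of them, take the largest dyadic block that contains $v_k$ and none of them. Say it has length $2^l$. Conditioning on all variables except the one for this block gives
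$$P^*(v_1,\dots,v_k)\le2^{-l}P^*(v_1,\dots,v_{k-1}).$$
For each $l<h$ there are at most $k-1$ such blocks, because the sibling of each contains an earlier point. Each block has $2^l$ points. There are also at most $k-1$ repeated choices of $v_k$. Thus $Z_k\le(k-1)(h+1)Z_{k-1}$, and
$$Z_\Lambda\le\Lambda^{2\Lambda}.\tag{10}$$

**Menus and ranking.** Use as arms the pairs $(y,b)$ with $y\in\{0,\dots,q'-1\}^\kappa$ and $b\in\{0,\dots,\kappa qq'-1\}$. There are at most $m$ of them. For $x\in\{0,\dots,q-1\}^\kappa$, let
$$S_x=\big\{(y,\langle x,y\rangle):y\in\{0,\dots,q'-1\}^\kappa\big\}.$$
Draw independent copies $\varphi_1,\dots,\varphi_\kappa$ of $\varphi$, and set
$$G_i(k)=\sum_{j=1}^{k}\Big(\big|\{v:\varphi_i(v)<j\}\big|-\frac12\Big).$$
Rank the arms by decreasing score $b-\sum_iG_i(y_i)$. Break ties arbitrarily and place unused arms last.

On $S_x$ the score is $\sum_i(x_iy_i-G_i(y_i))$. Raising $y_i$ from $j-1$ to $j$ changes it by $x_i+\frac12-|\{v:\varphi_i(v)<j\}|$. This is positive for $j\le\varphi_i(x_i)$ and negative otherwise. The winner of $S_x$ therefore has
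$$y=(\varphi_1(x_1),\dots,\varphi_\kappa(x_\kappa)).$$

**The tail bound.** Expand the $\Lambda$th moment of $\sum_xp_x(\pi(S_x))$. Since each $p_x$ is a probability vector and the coordinates are independent, this moment is at most
$$\sum_{x^1,\dots,x^\Lambda}\ \prod_{i=1}^\kappa P^*(x_i^1,\dots,x_i^\Lambda)=Z_\Lambda^\kappa.$$
Now apply (10) and Markov's inequality. ∎

*Proof of Theorem 4.* If $T<n$, Theorem 3(b) suffices. Otherwise let $q$ be the largest power of two allowed by Lemma 5, or $q=1$ if there is none. In either case $q\ge m^{1/(\kappa+2)}/(4\Lambda)$. Put $s'=\min\{s,q^\kappa,\lfloor T/n\rfloor\}$. We prove that the regret is at least
$$c\sqrt{ns'T/(\Lambda\beta)}.\tag{11}$$
This implies the theorem, because $(4\Lambda)^{\kappa/2}\sqrt{\Lambda\beta}\le2\Lambda^{3\kappa}$. If $s'<4\beta$, then (11) follows from Theorem 3(b). Assume $s'\ge4\beta$, so that Lemma 5 applies.

**The environment.** Draw $\pi$ as in Lemma 5 and retain a fixed set of $s'$ menus. Set
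$$\nu=\lfloor T/(ns')\rfloor,\qquad M=\lceil\beta\nu\rceil,\qquad\varepsilon=(32\Lambda M)^{-1/2}.$$
Users act one after another, and each sees every retained menu $\nu$ times. Rewards are independent bits, with mean $\frac12+\varepsilon$ for the winner and $\frac12$ for other arms. Each user is honest independently with probability $1/2$. A *hit* is a pull of the winner.

**One user learns little.** Fix the board $z$ preceding a user's block. Let $P_\pi$ be the law of that user's honest trajectory, and $P_0$ its law when all rewards are fair bits. The likelihood ratio of $P_\pi$ to $P_0$ gains a factor $1\pm2\varepsilon$ at each hit. Under $P_\pi$, the $\Lambda$th moment of this factor is
$$\tfrac12(1+2\varepsilon)^{\Lambda+1}+\tfrac12(1-2\varepsilon)^{\Lambda+1}\in\big[1,\ e^{8\varepsilon^2\Lambda^2}\big].$$
Let $E$ be the event that the ratio exceeds $2$ within the first $M$ hits. Doob's inequality gives $P_\pi(E)\le2^{-\Lambda}e^{\Lambda/4}\le e^{-\Lambda/3}$. Changing measure at the $M$th hit yields
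$$\Delta(\pi,z):=P_\pi(E\text{ or at least $M$ hits})\le e^{-\Lambda/3}+2P_0(\text{at least $M$ hits}).$$

Under $P_0$ the pulls are independent of $\pi$. Apply Lemma 5 to the user's pull frequencies on the retained menus, with arbitrary $p_x$ on the others. Averaging over the prior of $\pi$, we get for every fixed $z$
$$\mathbb E_\pi\Delta(\pi,z)\le\Delta_0:=3e^{-\Lambda/3}.\tag{12}$$

**The dishonest users.** Let $\bar P_\pi$ and $\bar P_0$ be the corresponding laws of the user's posts. The likelihood ratio is at most $2$ outside the event defining $\Delta$. Hence the total mass $\zeta$ of $(\bar P_\pi-2\bar P_0)_+$ is at most $\Delta(\pi,z)$.

A dishonest user draws its posts from the probability law $(2\bar P_0-\bar P_\pi)_+/(1+\zeta)$. The equal mixture of this law and $\bar P_\pi$ dominates $\bar P_0/(1+\zeta)$. It is therefore within total variation $\Delta(\pi,z)$ of $\bar P_0$.

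Compare the actual process with an ideal one in which every user posts according to $\bar P_0$. In the ideal process, the board is independent of $\pi$. By (12) and induction over users, the two joint laws of $\pi$ and the board preceding user $u$ differ by at most $(u-1)\Delta_0$ in total variation.

**The regret.** The honesty of $u$ is independent of $\pi$ and that board. An honest $u$ therefore makes at least $M$ hits with probability at most $n\Delta_0\le1/2$. Each pull that is not a hit costs $\varepsilon$ in expectation, and $M\le2\beta\nu\le s'\nu/2$. The expected regret is at least
$$\frac n2\cdot\frac12\cdot\frac{\varepsilon s'\nu}2\ge\frac{ns'\sqrt\nu}{64\sqrt{\Lambda\beta}}.$$
Since $\nu\ge T/(2ns')$, this proves (11). ∎

### C.6 Proof of Corollary 1

Regret never exceeds $T$, and $\ln(m!)\le m\Lambda$. The upper bound follows from Proposition 1(a) if $ns\le m$, from Theorem 2 if $s\le m<ns$, and from Proposition 1(b) if $s>m$.

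For the lower bound, take the larger of the bounds in Theorems 3(a) and 4. This loses at most a factor $O(\Lambda^{3\kappa}m^{1/(\kappa+2)})$. Choosing $\kappa=\lceil\sqrt{\ln m/\ln\Lambda}\,\rceil$ gives the general claim. If $s\le m^{1-\eta}$, choose $\kappa=\lceil2/\eta\rceil$. Then $s\le m^{\kappa/(\kappa+2)}$, and the loss is only $O(\Lambda^{3\kappa})$. ∎
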